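\documentclass[runningheads]{llncs}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage[hidelinks]{hyperref}
\usepackage[capitalise,noabbrev]{cleveref}

\title{Verifiable Inference without an Honest Challenger:\\ A Sharp Threshold for Trusted Audits\\ under Private Reporting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Verifiable Inference without an Honest Challenger}
\institute{}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Poi}{\mathrm{Poi}}
\newcommand{\Err}{\mathrm{Err}}

\begin{document}
\maketitle

\begin{abstract}
Slashing deters an inference provider from saving $\Delta$ per query if wrong answers are exposed with probability at least $\Delta/S$, where $S$ is the amount slashed. Protocols leave this task to challengers and assume that one of them is honest. We drop that assumption. The provider and the challengers are $n$ risk-neutral parties who may sign any binding side contract that does not lose them money in total, with a mediator and arbitrarily large retaliation deposits. The protocol has secret state, private channels that the contract cannot read, and an expensive, error-free arbiter. How often must it call the arbiter unprompted? When re-executing a query costs $o(S/n^3)$, we show that the threshold is
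\[
e^{-n+O(\sqrt{n\log n})}\cdot\Delta/S .
\]
Above it, a mechanism with a single secret number makes the fraction of wrong answers vanish as $n$ grows, in every equilibrium of every such contract, at every horizon and discount factor. Below it, over long undiscounted horizons, a cartel can cheat on almost every query. This holds for every finite mechanism that charges approving parties only through public slashes of answers just found wrong. For sufficiently small re-execution cost, we also determine the exact exponent of the optimal error rate. Privacy is essential: if the contract can read the channels, no number of challengers reduces the order of the required audit rate.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

Restaking-based inference services such as EigenAI~\cite{eigenai} replace a cryptographic proof for every query by occasional re-execution and the threat of slashing. Shang, Yu, and Chen~\cite{syc} observed that these services must be analyzed as repeated games, and studied the incentives of a long-lived provider who faces an honest verifier. For collusion they rely on a quorum with at least one honest member, and they list collusion and challenger incentives as open problems.

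This assumption carries much of the security. Challengers are staked, profit-seeking operators who meet the same provider query after query. Together with the provider, they gain by running a cheap model and sharing the saving. A bounty for reporting need not stop them, because a smart contract can confiscate a much larger deposit from every member whenever the provider is slashed~\cite{dong,omerta}. The protocol can respond by auditing on its own, using a proof system or hardware that it trusts. To deter cheating in this way alone, it must audit a fraction $\Delta/S$ of the queries with the very resource that economic verification was meant to save.

We determine how much trusted auditing rational challengers can replace when all of them may collude. To first order in the exponent, \emph{each independent party divides the required rate by $e$}. Write the rate of unprompted trusted audits as $e^{-d}\Delta/S$, let $k$ be a party's cost of re-executing a query, and let $\Poi(d)$ be a Poisson variable with mean $d$. In the model of \cref{sec:model}, with risk-neutral parties, private reporting, and an error-free arbiter, we prove the following.

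\begin{itemize}
\item \textbf{A lower bound} (\cref{thm:lower}). Consider any finite mechanism that charges approving parties only through public slashes, of at most $S$ in total, for an answer just found wrong. It may use history, secret randomness, and private rewards of any size. Over a long undiscounted horizon, some cartel of $n$ parties earns at least $\Delta(\Prob[\Poi(d)\ge n]-o(1))$ per query and has error rate at least $\Prob[\Poi(d)\ge n+1]-o(1)$.

\item \textbf{A matching mechanism} (\cref{thm:main}). The protocol draws one secret threshold, buys private votes against wrong answers, and slashes when the votes reach the threshold. For $0\le d\le n-4$ and at least $n$ parties, every cartel that does not lose money has error rate at most
\[
O\Bigl(n^2e^{n-d}\bigl(\tfrac{d+4}{n}\bigr)^{n-1}+n^3k/S\Bigr).
\]
The bound does not depend on the horizon, the discount factor, or the size of the cartel's deposits. It covers all strategies, including those that learn the threshold by experiment. Arbiter calls prompted by votes occur at a rate of at most the same quantity times $\Delta/S$.

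\item \textbf{A sharp threshold and the exact exponent} (\cref{cor:threshold}). If $k=o(S/n^3)$, the optimal long-run error rate in this class of mechanisms passes from $o(1)$ to $1-o(1)$ within $d=n\pm3\sqrt{n\ln n}$. For $d=\kappa n$ with fixed $\kappa\in(0,1)$, and exponentially small $k/S$, it equals $\exp(-n(\kappa-1-\ln\kappa)+O(\log n))$.

\item \textbf{The need for privacy} (\cref{prop:transparent}). If the side contract can read the parties' exchanges with the mechanism, as it can for on-chain challenges, the lower bound on the error rate becomes $1-e^{-d}-o(1)$ for every $n$.
\end{itemize}

\section{Background and Related Work}
\label{sec:background}

Shang et al.~\cite{syc} and Qazi~\cite{qazi} study repeated provider incentives with truthful auditors. Arbitrum~\cite{arbitrum} secures computation under the assumption of one honest participant. Bounties for rational checkers go back to Belenkiy et al.~\cite{belenkiy}, and Luu et al.~\cite{luu} identified the verifier's dilemma created by the cost of checking.

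The closest work concerns colluders who can write contracts. Dong et al.~\cite{dong} counter a particular collusion contract between two clouds. Kelkar et al.~\cite{omerta} let colluders impose general penalties on defectors. They prove that unconditional security is impossible in their model, and their positive results bound the colluders' deposits. Mouallem et al.~\cite{alerting} obtain the optimal, quadratic, bribery cost for alerting protocols. We allow deposits of any size and measure a different resource, trusted audits. Our lower bound agrees with the impossibility of Kelkar et al.\ when that resource is absent. Our mechanism shows that an exponentially small amount of it changes the outcome.

Several ingredients of the mechanism have precedents. Chassang and Padr\'o i Miquel~\cite{chassang} protect informants by garbling the response to their reports, and Richter and Kusner~\cite{richter} give differential-privacy guarantees for this purpose. A noisy threshold is a standard privacy tool~\cite{dworkroth}. Pai et al.~\cite{pru} derive an anti-folk theorem from privacy. Sugaya and Wolitzky~\cite{apples} derive one that is uniform in patience, by hiding a deviator among an uncertain number of committed players. Our threshold plays the role of that uncertain number, although no party is committed. The cost of punishing deviations that cannot be attributed is classical~\cite{holmstrom,amp}, as is the moral hazard of an outsider who collects the fines~\cite{eswaran}.

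The lower bound uses duality for correlated equilibria and mediated contracts~\cite{hart,rahman}, and adapts Myerson's dual reduction~\cite{myerson}. Its new step is to run each party's dual deviation plan for an independent exponential time, which produces the Poisson law. To our knowledge, neither the threshold nor the exponent was known.

\section{Model and Definitions}
\label{sec:model}

\subsection{System Architecture}

There are $N$ risk-neutral \emph{parties}. Party $1$ is the provider. A party is an independent decision maker, so an owner of many identities counts once.

In each round the provider commits to an answer to one query. Honest execution gives a correct answer and a payoff that we normalize to $0$. Cheating gives a wrong answer and saves $\Delta>0$. After the commitment, any party can privately \emph{check} the answer at cost $k\ge0$ and learn whether it is wrong.

The mechanism follows announced rules and can keep secret state. It has a private channel to each party for messages and payments. It can also call an \emph{arbiter}, which tells it whether the current answer is wrong. The parties do not observe these calls. The mechanism learns about the provider's action only from messages and from the arbiter. Thus we treat substitutes that evade free risk signals such as those of~\cite{syc}.

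The amount available for slashing is $S\ge2\Delta$. As in~\cite{qazi}, stake is restored before the next query, which removes the stake decay studied in~\cite{syc}.

\subsection{The Repeated Game}

The horizon is $T\in\mathbb N\cup\{\infty\}$ and the discount factor is $\delta\in(0,1]$, with $\delta<1$ if $T=\infty$. The \emph{rate} of a per-round quantity $X_t$ is
\[
\E\Bigl[\sum_{t<T}\delta^tX_t\Bigr]\Big/\sum_{t<T}\delta^t .
\]
The \emph{error rate} is the rate of wrong answers. A party's payoff is the rate of its savings and receipts, less its charges and checking costs.

\subsection{Equilibrium Concepts}

\begin{definition}[Cartel]
\label{def:cartel}
A \emph{side contract} is a randomized mediator that may exchange private messages with the parties at any time. It observes all public events and the provider's actions. It does not observe checks, the private channels, or the mechanism's state. Depending on what it has seen, it adds a transfer $\tau_i$ to the payoff of each party $i$, with $\sum_i\tau_i\le0$. Transfers are bounded, but the contract may choose any bound.

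A \emph{cartel} is a side contract together with a Nash equilibrium of the resulting game. Its \emph{profit} is the sum of the parties' payoffs, transfers included. It is \emph{viable} if its profit is nonnegative.
\end{definition}

All communication among the parties passes through the contract. A party can tell the contract anything about its private channel, but cannot prove it. The definition includes bribes, retaliation deposits, and secret tests of members. Anyone who receives or funds transfers counts as a party.

It also includes ordinary repeated-game equilibria with cheap talk and bounded voluntary payments, where the contract only relays messages and money. Such an equilibrium is automatically viable whenever each party can secure $0$ on its own.

\subsection{Mechanisms and Audit Rates}

\begin{definition}[Public-Slashing Mechanism]
\label{def:class}
A \emph{public-slashing mechanism} designates for each party an \emph{approving} messaging strategy, which uses neither checks nor private knowledge of the provider's actions, and satisfies two conditions.
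\begin{enumerate}
\item[(i)] Slashes are public. They occur only in a round in which the arbiter finds the answer wrong, and total at most $S$ in that round.
\item[(ii)] A party that approves throughout is never charged except by a slash, whatever the others do.
\end{enumerate}
Its \emph{trusted audit rate} is the supremum, over the provider's cheating strategies, of the rate of arbiter calls when all parties approve. It is \emph{finite} if it induces a finite game.
\end{definition}

Slashes may fall on challengers as well as on the provider. Private rewards, and charges to parties who do not approve, are unrestricted. Because of the supremum, audits that the mechanism starts after catching a cheat count toward its trusted audit rate.

\section{The Collusion Gap}
\label{sec:gap}

\subsection{What a Cartel Can Always Enforce}

A cartel would like everyone to approve, but private rewards may make that impossible to enforce. We show that it can always enforce something almost as good.

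Let $\Gamma_m$ be a sum of $m$ independent exponential variables of mean $1$, with $\Gamma_0=0$. For $m\ge1$ and $x\ge0$ put
\[
F_m(x)=\E\min\{1,xe^{\Gamma_{m-1}}\}.
\]
This function is continuous, concave, and nondecreasing, with $F_m(0)=0$ and $F_m\le F_{m+1}$. Conditioning on $\Gamma_{m-1}$ gives
\begin{equation}
1-F_m(e^{-d})=\Prob[\Gamma_m\le d]=\Prob[\Poi(d)\ge m].
\label{eq:poisson}
\end{equation}

Consider any finite game with players $1,\dots,n$ and expected payoffs $u_i(\sigma)$. A profile $\sigma$ generates an outcome $y$ in a finite set $Y$, with law $P_\sigma$. Both $u_i$ and $P$ extend multilinearly to mixed strategies. We write $Qf$ for the mean of $f$ under $Q$.

A \emph{contract} draws a pure profile $\sigma$ from a law $\mu$, recommends $\sigma_i$ privately to player $i$, and pays $\tau_i(\sigma,y)$, where $\sum_i\tau_i\le0$. It is \emph{obedient} if following the recommendations is a Nash equilibrium.

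\begin{lemma}[Enforcement]
\label{lem:enforce}
Suppose that mixed strategies $s_i$ and functions $\varphi_i:Y\to\mathbb R$ satisfy
\begin{equation}
u_i(s_i,\sigma_{-i})\ge P_{(s_i,\sigma_{-i})}\varphi_i
\qquad\text{for all $i$ and $\sigma_{-i}$.}
\label{eq:safe}
\end{equation}
Put $\varphi=\sum_i\varphi_i$. Let $I_m(f)$ be the minimum of $Qf$ over the laws $Q$ with $Q(A)\le F_m(P_s(A))$ for all $A\subseteq Y$. Then for every $f:Y\to\mathbb R$ and $\eta>0$, some obedient contract has total payoff at least $I_n(\varphi)-\eta$ and satisfies $\E f(y)\ge I_{n+1}(f)-\eta$.
\end{lemma}

\begin{proof}
\emph{Step 1: a linear relaxation.}
Replace $\mu(\sigma)\tau_i(\sigma,y)$ by a variable $z_i(\sigma,y)$. Call $(\mu,z)$ \emph{feasible} if $\mu$ is a law, $\sum_iz_i(\sigma,y)\le0$ for all $\sigma,y$, and for all $i,\sigma_i,\sigma_i'$,
\begin{equation}
\sum_{\sigma_{-i}}\Bigl[\mu(\sigma)\bigl(u_i(\sigma')-u_i(\sigma)\bigr)
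+\sum_yz_i(\sigma,y)\bigl(P_{\sigma'}(y)-P_\sigma(y)\bigr)\Bigr]\le0,
\label{eq:obey}
\end{equation}
where $\sigma'=(\sigma_i',\sigma_{-i})$. The feasible set is a polyhedron. It contains every correlated equilibrium, with $z=0$. A feasible point whose $\mu$ has full support gives an obedient contract through $\tau_i=z_i/\mu$.

For a function $a$ on profiles and $\omega\in\{0,1\}$, consider maximizing
\[
\sum_\sigma\mu(\sigma)a(\sigma)+\omega\sum_{\sigma,y,i}z_i(\sigma,y)P_\sigma(y)
\]
over feasible points. The maximum is finite, because the second term is nonpositive. Let $\lambda_i(\sigma_i,\sigma_i')\ge0$ be optimal dual multipliers for \eqref{eq:obey}. They define Markov generators
\[
(G_ig)(\sigma)=\sum_{\sigma_i'}\lambda_i(\sigma_i,\sigma_i')\bigl(g(\sigma_i',\sigma_{-i})-g(\sigma)\bigr).
\]
In the Lagrangian, $z_i(\sigma,y)$ has coefficient $\omega P_\sigma(y)-(G_iP)_\sigma(y)$. The supremum over $\sum_iz_i\le0$ is finite only if these coefficients are nonnegative and independent of $i$. Strong duality therefore gives
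\begin{equation}
G_1P=\dots=G_nP\le\omega P,
\qquad
\text{maximum}=\max_\sigma\Bigl(a-\sum_iG_iu_i\Bigr)(\sigma).
\label{eq:dual}
\end{equation}

\emph{Step 2: the relaxation meets both targets.}
We claim that some feasible point has total payoff at least $I_n(\varphi)$ and $\E f\ge I_{n+1}(f)$. The pairs (total payoff, $\E f$) of feasible points form a polyhedron. If the claim fails, a linear form with nonnegative coefficients separates this polyhedron from the target quadrant with a positive gap. Total payoff is bounded above, so we may increase its coefficient slightly and then normalize it to $1$. Hence, for some $\alpha\ge0$, the maximum in Step~1 with $\omega=1$ and $a(\sigma)=\sum_iu_i(\sigma)+\alpha P_\sigma f$ is less than $I_n(\varphi)+\alpha I_{n+1}(f)$.

Take the generators in \eqref{eq:dual}. For $h\in[0,\infty)^n$, let the players independently use the mixed strategies $s_ie^{h_iG_i}$. Write $u_i(h)$ and $P(h)$ for the resulting payoffs and outcome law. Differentiating in $h_i$ applies $G_i$. By \eqref{eq:dual}, all partial derivatives of $P(h)$ coincide and are at most $P(h)$. Thus there are laws $p(v)$, $v\ge0$, with
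\[
P(h)=p(h_1+\dots+h_n),\qquad p(v)\le e^vP_s .
\]
The law $Q_m=\E\,p(\Gamma_{m-1})$ consequently satisfies $Q_m(A)\le F_m(P_s(A))$ for every $A$.

Now let the $h_i$ be independent exponentials of mean $1$. Integration by parts in $h_i$, followed by \eqref{eq:safe}, gives
\[
\E\bigl[u_i(h)-\partial_iu_i(h)\bigr]=\E\bigl[u_i(h)|_{h_i=0}\bigr]\ge Q_n\varphi_i .
\]
The maximum in \eqref{eq:dual} is at least any average over profiles. It is therefore at least
\[
Q_n\varphi+\alpha Q_{n+1}f\ge I_n(\varphi)+\alpha I_{n+1}(f),
\]
a contradiction.

\emph{Step 3: from the relaxation to an exact equilibrium.}
We use induction on the total number of pure strategies. If some feasible $\mu$ has full support, mix that point with small positive weight into the point from Step~2. This proves the lemma, and covers the base case of one strategy per player.

Otherwise, by convexity, some profile $\sigma^*$ has $\mu(\sigma^*)=0$ at every feasible point. Apply \eqref{eq:dual} with $\omega=0$ and with $a$ the indicator of $\sigma^*$. The numbers $(G_iP)_\sigma(y)$ are nonpositive and sum to zero over $y$. Hence
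\[
G_iP=0\ \text{ for all }i,\qquad \sum_iG_iu_i\ge a\ge0,
\]
and some $G_i$ is nonzero.

Form a reduced game whose pure strategies for player $i$ are the stationary laws of the closed communicating classes of $G_i$. It has fewer pure strategies in total. For a mixed strategy $\rho_i$, put $\bar\rho_i=\lim_{v\to\infty}\rho_ie^{vG_i}$, which is a mixed strategy of the reduced game.

Replacing $\rho_i$ by $\bar\rho_i$ leaves the outcome law unchanged, since $G_iP=0$. If the other players use reduced strategies, it does not lower $u_i$. Indeed, each $G_ju_j$ with $j\ne i$ then averages to zero. The average of $G_iu_i$ is therefore nonnegative at every pure strategy of player $i$.

It follows that $\bar s$ satisfies \eqref{eq:safe} in the reduced game and that $P_{\bar s}=P_s$. By induction, the reduced game has the required contract. That contract remains obedient in the original game, because any deviation $\rho_i$ earns no more than $\bar\rho_i$, transfers included. To make its recommendations pure, draw them independently from the recommended stationary laws. Each draw identifies its class and reveals nothing further about the other players.
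\qed
\end{proof}

\subsection{The Main Gap Theorem}

\begin{theorem}[Lower Bound]
\label{thm:lower}
Let $N=n\ge1$, $\delta=1$, $2\le T<\infty$, and $d>0$. There are numbers $r_T\to0$, depending only on $T$, $n$, and $S/\Delta$, with the following property. Every finite public-slashing mechanism with trusted audit rate at most $e^{-d}\Delta/S$ admits a cartel with
\begin{align*}
\text{profit}&\ge\Delta\bigl(\Prob[\Poi(d)\ge n]-r_T\bigr),\\
\text{error rate}&\ge\Prob[\Poi(d)\ge n+1]-r_T .
\end{align*}
In particular, this cartel is viable when $T$ is large.
\end{theorem}

\begin{proof}
Let the outcome $y$ list the provider's actions and all slashes. Let $f(y)$ be the fraction of wrong answers. Let $\varphi_i(y)$ be party $i$'s savings less its slashes, divided by $T$. Put $Z=1-\varphi/\Delta$, where $\varphi=\sum_i\varphi_i$. By \cref{def:class}(i),
\[
0\le Z\le S/\Delta,\qquad f\ge1-Z .
\]

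In the profile $s$, everyone approves and nobody checks. The provider decides when to cheat with a bandit algorithm. We use the following guarantee of Exp3.P~\cite{auer}, \cite[Sect.~3.2]{bubeck}. Suppose two arms have gains in an interval of length $S$, chosen as functions of the player's past actions, and the player sees only the gain it receives. With probability at least $1-1/T$, its total gain is at least the realized total of either arm minus $CS\sqrt{T\ln T}$, for an absolute constant $C$.

Fix the coins of the mechanism and of the approving strategies. The indicator $A_t$ of an arbiter call in round $t$ is then determined by the provider's earlier actions. So is the total slash $\ell_t\le SA_t$ that a wrong answer would cause. Give the honest arm gain $0$ and the cheating arm gain $\Delta-\ell_t$. The provider observes the gain of its chosen arm because slashes are public.

Put $\gamma=C(S/\Delta)\sqrt{\ln T/T}$ and $R=\frac{S}{\Delta T}\sum_tA_t$. Under $s$, with probability at least $1-1/T$,
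\[
Z\le\min\{1,R\}+\gamma .
\]
The bound on the trusted audit rate gives $\E R\le e^{-d}$.

Let $Q$ be any law with $Q(A)\le F_m(P_s(A))$ for all $A$. Split the integral $QZ=\int_0^\infty Q(Z>v)\,dv$ at $\gamma$ and $1+\gamma$. Jensen's inequality and the subadditivity of $F_m$ give
\begin{align}
QZ&\le\gamma+\int_0^1F_m\bigl(\Prob[R>v]+1/T\bigr)\,dv+\frac S\Delta F_m(1/T)\notag\\
&\le F_m(e^{-d})+\gamma+\Bigl(1+\frac S\Delta\Bigr)F_m(1/T).
\label{eq:QZ}
\end{align}

Condition \eqref{eq:safe} holds by \cref{def:class}(ii). Apply \cref{lem:enforce} with $\eta=\min\{1,\Delta\}/T$. Its contract observes only $y$, so it is a side contract in the sense of \cref{def:cartel}. By \eqref{eq:poisson} and \eqref{eq:QZ} for $m=n$ and $m=n+1$, the theorem holds with
\[
r_T=\gamma+(1+S/\Delta)F_{n+1}(1/T)+1/T. \tag*{\qed}
\]
\end{proof}

For $n=1$ and trusted audit rate $\varepsilon=e^{-d}\Delta/S$, the limiting profit bound is $\Delta-\varepsilon S$. This is the familiar one-round slashing calculation.

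Profit is measured against honest service with no extra rewards. A mechanism might make the parties prefer an honest equilibrium by paying them more, but it would then have to pay at least the profit in \cref{thm:lower}.

\subsection{Transparent Challenges}

\begin{proposition}
\label{prop:transparent}
In the setting of \cref{thm:lower}, suppose that the side contract can also read the private channels. Then some cartel has profit at least $\Delta(1-e^{-d}-r_T)$ and error rate at least $1-e^{-d}-r_T$.
\end{proposition}

\begin{proof}
The contract draws and recommends pure strategies from the profile $s$ above. It fines any departure in messages or provider actions by more than the range of payoffs in the finite game. No party gains from such a departure, and a check that changes no action is only a cost. Obedience is therefore an equilibrium. Apply \eqref{eq:QZ} with $Q=P_s$ and $m=1$.
\qed
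\end{proof}

\section{Mechanism Design against Cartels}
\label{sec:mechanism}

\subsection{Design Goals}

We want every party to have a profitable way of reporting that the cartel cannot attribute to it, however long the game lasts. Fresh noise in each round can be averaged away by a patient cartel. We instead use one persistent secret, a threshold on the number of votes. A party that always adds one vote against wrong answers then looks exactly like a threshold that is lower by one.

The cartel may learn the effective threshold perfectly, but it cannot learn who lowered it. To discourage extra votes, it must penalize all its members when the threshold looks low. We choose the law of the threshold so that these penalties cost more than cheating earns.

\subsection{The Secret Threshold}

Fix an integer $n\ge4$ and a real $d\in[0,n-4]$. Put
\[
c=\frac{2\Delta}{S},\qquad b=\frac{S}{2n},\qquad q=1+\frac1n,
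\]
\[
D=\lceil(n+1)(d+\ln2)\rceil,\qquad M=n^2-n+1 .
\]
For $\theta\ge1$, write $j_\theta=n-1+\theta$ and $\psi(\theta)=\prod_{l=0}^{n-2}(j_\theta+l)$. Define a law on the integers by
\[
\pi(\theta)\propto\frac{q^\theta}{\psi(\max\{\theta,D\})}\quad(\theta\le M),
\qquad \pi(\theta)=0\quad(\theta>M).
\]

\begin{lemma}[Threshold Law]
\label{lem:law}
The law $\pi$ has the following properties.
\begin{enumerate}
\item[(a)] $\pi(\theta+1)\le q\pi(\theta)$ for every $\theta$.
\item[(b)] For $1\le\theta<M$, we have $qj_\theta\pi(\theta)\le(j_\theta+n-1)\pi(\theta+1)$ and $\pi(\theta)\le2\pi(\theta+1)$.
\item[(c)] $\Prob[\theta\le0]\le e^{-d}/2$.
\item[(d)] The number $\beta=n(n+1)\pi(M)$ is at most $\frac n2e^{n-d}\bigl(\frac{d+4}{n}\bigr)^{n-1}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $d\le n-4$,
\[
1\le D\le(n+1)(d+0.7)+1\le n(d+2)\le M .
\]
The ratio $\pi(\theta+1)/\pi(\theta)$ equals $q$ for $\theta<D$, and equals $qj_\theta/(j_\theta+n-1)$ for $D\le\theta<M$. As $j_\theta\ge n$ for $\theta\ge1$, this gives (a) and (b).

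Summing a geometric series gives $(n+1)\pi(D)=\Prob[\theta\le D]\le1$. Using $\ln q\ge1/(n+1)$,
\[
\Prob[\theta\le0]=q^{-D}\Prob[\theta\le D]\le q^{-D}\le e^{-d}/2 .
\]
Finally, $\beta\le nq^{M-D}\psi(D)/\psi(M)$ and $q^M\le e^n$. Each of the $n-1$ factors of $\psi(D)$ is at most $D+2n\le n(d+4)$, and each factor of $\psi(M)$ is at least $n^2$. This gives (d).
\qed
\end{proof}

\subsection{Complete Protocol}

The mechanism $\Pi(n,d)$ draws $\theta\sim\pi$ once and keeps it secret. After each answer is committed, a fresh public coin \emph{opens} the round with probability $c$. Nothing further happens in an unopened round.

In an opened round, each party, including the provider, privately submits a number of votes $v_i\in\{0,1,2,\dots\}$. Let $V=\sum_iv_i$. If $V\ge1$ or $\theta\le0$, the mechanism calls the arbiter and proceeds as follows.
\begin{enumerate}
\item If the answer is wrong and $V\ge\theta$, the provider is publicly slashed $S$. No bounty is paid.
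\item If the answer is wrong and $V<\theta$, each party privately receives the bounty $bv_i$. Nothing is announced.
\item If the answer is correct, each party with $v_i\ge1$ privately pays a fine $S$.
\end{enumerate}

This is a public-slashing mechanism in which approving means casting no votes. For finite $T$ it is finite, after identifying all thresholds $\theta\le0$ and all vote counts $v_i\ge M$. In particular, it has an equilibrium without any side contract.

An honest provider is never slashed, and a party that votes only against wrong answers is never fined. Each party can therefore secure $0$ on its own. The mechanism need not know who owns which identity: splitting votes changes neither bounties nor slashes, and can only multiply fines.

\section{Equilibrium Analysis}
\label{sec:equilibrium}

\subsection{Main Theorem}

\begin{theorem}[Main Theorem]
\label{thm:main}
Let $n\ge4$ and $0\le d\le n-4$, and put
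\[
\xi=2n\,e^{n-d}\Bigl(\frac{d+4}{n}\Bigr)^{n-1}+\frac{4n^2k}{S}.
\]
The mechanism $\Pi(n,d)$ has trusted audit rate at most $e^{-d}\Delta/S$. For every horizon, every discount factor, every $N\ge n$, and every viable cartel:
\begin{enumerate}
\item[(i)] the error rate is at most $(n+1)\xi$;
\item[(ii)] the profit and the rate of bounty payments are each at most $n\xi\Delta$;
\item[(iii)] the rate of all arbiter calls is at most $\bigl(e^{-d}+2(n+1)\xi\bigr)\Delta/S$.
\end{enumerate}
\end{theorem}

\begin{proof}
The trusted audit rate is $c\,\Prob[\theta\le0]$, so the first claim is \cref{lem:law}(c). Fix a viable cartel.

\emph{Step 1: accounting.}
Conditional on the threshold $\theta$, let $U_i(\theta)$ be the payoff of party $i$, transfers included, and let $W(\theta)=\sum_iU_i(\theta)$. These functions are bounded. Also conditional on $\theta$, let
\begin{itemize}
\item $c\,x(\theta)$ be the rate of opened rounds with a wrong answer and $V<\theta$;
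\item $c\,x'(\theta)$ be the rate of opened rounds with a wrong answer and $V\ge\theta$;
\item $x''(\theta)$ be the rate of opened rounds with a correct answer and $V\ge1$.
\end{itemize}
The opening coin is independent of the answer, so the conditional error rate is $x(\theta)+x'(\theta)\le1$. For $\theta\le0$ we have $x(\theta)=0$.

An unslashed round pays at most $b(\theta-1)$ in bounties. Moreover $cb=\Delta/n$ and $cS=2\Delta$. Checking costs and transfers cannot increase the total payoff. Hence
\begin{equation}
W(\theta)\le\frac{\Delta j_\theta}{n}\,x(\theta)-\Delta x'(\theta)-Sx''(\theta),
\label{eq:account}
\end{equation}
where the first term is zero for $\theta\le0$. A bar will denote an average under $\pi$, so the profit is $\bar W$.

\emph{Step 2: one extra vote.}
Consider the following deviation by party $i$. It runs its equilibrium strategy as a subroutine and follows it, with one change. In each opened round it checks the answer and, if the answer is wrong, casts one more vote than the subroutine requests. It hides any extra check, and the extra bounty $b$, from the subroutine.

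Use the same coins to compare this deviation at threshold $\theta+1$ with equilibrium play at threshold $\theta$. On a wrong answer, $V+1\ge\theta+1$ holds exactly when $V\ge\theta$. The slash, the other parties' bounties, and the bounty shown to the subroutine therefore agree. On a correct answer the votes agree, and payments do not depend on the threshold. Arbiter calls may differ, but they are unobserved.

By induction over the play, the contract, the other parties, and the subroutine have identical views in the two runs. In particular, all transfers agree. The deviator gains $b$ in each opened, wrong, unslashed round, and spends at most an extra $k$ in each opened round. Its payoff at threshold $\theta+1$ is thus at least $U_i(\theta)+cb\,x(\theta)-ck$. The equilibrium condition gives
\[
\sum_\theta\pi(\theta+1)\Bigl(U_i(\theta)+\frac\Delta n\,x(\theta)\Bigr)-ck\le\sum_\theta\pi(\theta)U_i(\theta).
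\]
Sum over the $N$ parties and multiply by $n$. With
\[
\nu(\theta)=(n+1)\pi(\theta)-n\pi(\theta+1),
\]
the result can be written as
\begin{equation}
\bar W\le\sum_\theta\nu(\theta)W(\theta)-N\Delta\sum_\theta\pi(\theta+1)x(\theta)+nNck .
\label{eq:summed}
\end{equation}

\emph{Step 3: unslashed errors are rare.}
By \cref{lem:law}(a), $\nu\ge0$. We may therefore substitute $W(\theta)\le\Delta j_\theta x(\theta)/n$ into \eqref{eq:summed}. For $1\le\theta<M$, the coefficient of $\Delta x(\theta)$ becomes
\[
qj_\theta\pi(\theta)-(j_\theta+N)\pi(\theta+1)\le-(N-n+1)\pi(\theta+1),
\]
by \cref{lem:law}(b). For $\theta=M$ it is $qn^2\pi(M)=\beta$. Viability now yields
\[
(N-n+1)\sum_{\theta=1}^{M-1}\pi(\theta+1)x(\theta)\le\beta+\frac{2nNk}{S}.
\]
Since $N\ge n$, we have $N/(N-n+1)\le n$. By \cref{lem:law}(b) and (d),
\[
\bar x\le2\Bigl(\beta+\frac{2n^2k}{S}\Bigr)+\pi(M)\le3\beta+\frac{4n^2k}{S}\le\xi .
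\]

\emph{Step 4: the remaining bounds.}
Average \eqref{eq:account} and use $j_\theta\le n^2$. This gives
\[
\bar W+\Delta\bar x'+S\bar x''\le n\Delta\bar x\le n\xi\Delta,
\]
and all three terms on the left are nonnegative. Thus $\bar W\le n\xi\Delta$ and $\bar x+\bar x'\le(n+1)\xi$. The rate of bounty payments is at most $cb(M-1)\bar x\le(n-1)\xi\Delta$. This proves (i) and (ii).

Finally, arbiter calls have rate at most
\[
c\,\Prob[\theta\le0]+c(\bar x+\bar x')+\bar x''
\le e^{-d}\frac\Delta S+c\Bigl(\bar x+\bar x'+\frac S\Delta\bar x''\Bigr).
\]
The last bracket is at most $(n+1)\xi$, which proves (iii).
\qed
\end{proof}

The bound is uniform in $N\ge n$. A cartel therefore cannot escape it by recruiting outsiders to collect the retaliation fines, as long as those outsiders can also check and vote.

\subsection{Parameter Selection and Asymptotics}

Let $N=n$, $\delta=1$, and $d>0$. For a finite horizon $T$, measure a mechanism by the supremum of the error rates of its viable cartels. Take the infimum over finite public-slashing mechanisms with trusted audit rate at most $e^{-d}\Delta/S$. Let $\Err(n,d)$ be the limit superior of this value as $T\to\infty$.

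\begin{corollary}[Threshold and Exponent]
\label{cor:threshold}
For $0<d\le n-4$,
\[
\Prob[\Poi(d)\ge n+1]\le\Err(n,d)\le(n+1)\xi ,
\]
and the lower bound holds for all $d>0$. As $n\to\infty$:
\begin{enumerate}
\item[(i)] If $d\ge n+3\sqrt{n\ln n}$, then $\Err(n,d)\to1$.
\item[(ii)] If $d\le n-3\sqrt{n\ln n}$ and $n^3k/S\to0$, then $\Err(n,d)\to0$.
\item[(iii)] Fix $\kappa\in(0,1)$ and put $H(\kappa)=\kappa-1-\ln\kappa$. If $k/S\le e^{-nH(\kappa)}$, then
\[
\Err(n,\kappa n)=\exp\bigl(-nH(\kappa)+O(\log n)\bigr).
\]
\end{enumerate}
\end{corollary}

\begin{proof}
The two bounds are \cref{thm:lower,thm:main}. Part (i) follows from Chebyshev's inequality.

For (ii), it suffices to take $d=n-3\sqrt{n\ln n}$, since a smaller $d$ allows more audits. Put $v=n-d-4$. From $\ln(1-z)\le-z-z^2/2$ we get
\[
e^{n-d}\Bigl(1-\frac vn\Bigr)^{n-1}
\le\exp\Bigl(4+\frac vn-\frac{(n-1)v^2}{2n^2}\Bigr)=n^{-9/2+o(1)} .
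\]
Hence $(n+1)\xi\to0$.

For (iii), put $d=\kappa n$. Then
\[
e^{n-d}\Bigl(\frac{d+4}{n}\Bigr)^{n-1}\le\kappa^{-1}e^{4/\kappa}e^{-nH(\kappa)},
\]
which gives the upper bound. Stirling's formula gives $\Prob[\Poi(d)=n+1]=\exp(-nH(\kappa)+O(\log n))$, which gives the lower bound.
\qed
\end{proof}

Since $H(1/e)=1/e$, the choice $d=n/e$ balances errors against arbiter use. If $k/S\le e^{-n/e}$, the error rate is at most $e^{-n/e+O(\log n)}$. So is the rate of \emph{all} arbiter calls, relative to $\Delta/S$.

\paragraph*{A numerical instance.}
Take $n=40$, $d=7$, and $k/S=10^{-8}$, as for a check costing \$0.001 and a slash of \$100{,}000. The trusted audit rate is less than one thousandth of $\Delta/S$. By \cref{thm:main}, every viable cartel has error rate below $0.3\%$, and the rate of all arbiter calls is below $1\%$ of $\Delta/S$.

\paragraph*{Scope.}
The guarantee needs $k/S$ small compared with $n^{-3}$. It is therefore not informative at the stake-to-reward ratios of $10^3$ to $10^4$ used in~\cite{syc}, if a check costs about one reward. The protocol must be able to pay up to $(n-1)S/2$ in bounties in a single round, although its expected outlay is small. The trusted audit rate is an average over the secret threshold: in the rare event $\theta\le0$, every opened round is audited. Finally, whoever runs the mechanism must follow its rules and keep its secrets, and parties must be unable to prove how they voted.

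\section{Conclusion}
\label{sec:conclusion}

With private reporting and sufficiently cheap checks, the assumption of an honest challenger can be replaced by the presence of several independent, self-interested parties. They may be arbitrarily patient and may bind one another with arbitrarily large deposits. In this model, $n$ parties reduce the trusted audit rate needed for vanishing error by a factor $e^{n-o(n)}$, and no finite public-slashing mechanism improves that exponent over long horizons. It remains open to find the optimal dependence on the checking cost, to handle an arbiter that makes mistakes, and to extend the lower bound to secret or retroactive slashing.

\end{document}
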